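# Efficient Queueing Regimes for Heterogeneous Strategic Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an observable M/M/1 queue with two or more classes of customers who may balk and renege. Classes differ in arrival rates, service rates, rewards and waiting costs. The customers know these parameters and the designer does not. A regime places each newcomer according to her class and the current queue. We prove that a regime has a Pareto efficient equilibrium for all parameters if and only if it gives preemptive priority according to a fixed ranking of the classes and places each newcomer ahead of some member of her class, whenever one is present. A fixed ranking is also necessary for disciplines with memory, up to the first abandonment of each busy period. The answer changes if customers can pay one another. Under preemptive last-come first-served, which ignores classes, an explicit bargaining protocol has an equilibrium that maximizes total welfare for all parameters. Under every other regime there are parameters for which no stationary, voluntary and jointly optimal trading with bounded payoffs does so.

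## 1 Introduction

### 1.1 The Problem

A clinic or a help desk can choose the order in which people are served. It usually cannot decide who gives up waiting, and it seldom knows what service and time are worth to its users. Naor (1969) showed that selfish customers overcrowd a first-come first-served (FCFS) queue. A toll corrects this, but the right toll depends on the parameters. Hassin (1985) found a remedy that needs no such information. If a newcomer is never placed last, as in preemptive last-come first-served (LCFS), then the last customer delays nobody, and she reneges exactly when a planner would want her to. Scarsini and Shmaya (2024) characterized the regimes that are optimal for all parameters.

These results concern identical customers. When customers differ, it also matters who is served and who leaves. Afèche and Sarhangian (2026) and D'Andrea and Scarsini (2025) take two priority classes as given and determine the equilibrium. This raises the design question. Can a designer who does not know the parameters obtain an efficient outcome from heterogeneous customers, and are priority classes the way to do it?

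### 1.2 Our Contribution

We answer this question for one server, any number of observable classes, and class-dependent service rates. Our regimes may use the newcomer's class, the current queue, and randomization.

Without payments, the natural criterion is Pareto efficiency across classes, because rescaling the payoffs of one class does not change anybody's behavior. Theorem 3.1 shows that a regime has an efficient equilibrium for all parameters exactly when it is a preemptive priority regime that obeys Hassin's rule within each class. Hence LCFS and all other class-blind regimes fail for some parameters. The regime of D'Andrea and Scarsini also fails, but only because it uses FCFS within classes.

The main step is a dictatorship theorem, Theorem 3.4. It shows that a fixed ranking is necessary even if service rates are equal and an informed planner makes all abandonment decisions. It covers disciplines with memory and reordering, up to the first abandonment of each busy period.

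We then allow payments among customers and ask for maximal total welfare. Theorem 4.2 shows that LCFS with a simple bargaining protocol implements optimal admission, expulsion and scheduling in an equilibrium. No other regime does so for all parameters, under any stationary trading that is voluntary, jointly optimal for those present, and has bounded payoffs. When the total number of arrivals is capped, every pure subgame perfect equilibrium of the protocol under LCFS is optimal (Proposition 4.5).

The necessity results concern exact efficiency, and the losses exhibited in their proofs may be small.

### 1.3 Related Literature

The closest work is Scarsini and Shmaya (2024), from whom we take the requirement that one regime work for all parameters. They have identical customers, but they allow several servers and regimes with memory, such as the priority slots of Wang (2016) and Haviv and Oz (2016). Our two characterizations do not cover memory, although Theorem 3.4 does. Our sufficiency proof without payments applies, one class at a time, the idea of a customer who yields to everybody. This idea is due to Simonovits (1976), Hassin (1985), and Xu and Shanthikumar (1993).

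Our primitives are those of D'Andrea and Scarsini (2025), with any number of classes. Afèche and Sarhangian (2026) treat two classes with equal service rates and also study pricing. For two given priority classes, Chen and Kulkarni (2007) compare individual, class and social optimization without reneging, and Brouns and van der Wal (2006) study optimal admission and termination.

If nobody can leave and the queue is stable, work conservation makes every non-idling discipline Pareto efficient (see Coffman and Mitrani, 1980). The dictatorship theorem is therefore an effect of abandonment.

Rosenblum (1992) studies the trading of positions among customers who differ only in waiting costs. Gershkov and Schweinzer (2010) show that the initial order matters for trade in a static queue with private information. Our traders have complete information, as in Coase (1960), and the obstacle is that future customers are absent from the bargaining. Contracts made at the expense of a later entrant appear in Aghion and Bolton (1987). Our equilibrium payoffs are marginal contributions along an order, as in Ambec and Sprumont (2002). Marginal contributions also underlie the dynamic pivot mechanism of Bergemann and Välimäki (2010), in which the designer computes payments from the primitives. Hassin and Haviv (2003) survey strategic queueing.

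### 1.4 Organization of the Paper

Section 2 defines policies, regimes and equilibria. Section 3 treats regimes without payments and Section 4 regimes with payments. Appendix A derives the planner's optimality equation.

### 1.5 Notation

We write $a^+=\max\{a,0\}$, and $\mathbf 1\{\cdot\}$ denotes an indicator. The number of customers in a queue, or in a vector of counts, $x$ is $|x|$.

## 2 The Model

### 2.1 Customers and Policies

There are $m\ge2$ classes. Customers of class $i$ arrive at rate $\lambda_i$ and need an exponential service of rate $\mu_i$. They pay $C_i$ per unit of time in the system and receive $R_i$ when served. A customer who leaves unserved receives nothing. There is one server, and service can be interrupted. Let $\theta$ be the vector of these $4m$ positive parameters, and let $\Lambda=\sum_i\lambda_i$. No stability condition is imposed.

We build the system from independent Poisson clocks: an arrival clock and a service clock for each class. A ring of service clock $i$ completes the customer in service if she is of class $i$, and otherwise has no effect. An *event* is an arrival or a completion.

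**Definition 2.1.** After each ring, a *policy* removes any set of customers and chooses whom, if anybody, to serve. It may use the past and independent randomization. It starts from the empty system and runs until a stopping time $\tau$, with $\mathsf E\tau<\infty$, at which a clock rings and the system is left empty. It then starts a new, independent *cycle*.

If $X_i$ is the total payoff of class $i$ in a cycle, the *welfare* of class $i$ is its long-run payoff rate
$$W_i=\mathsf EX_i/\mathsf E\tau .$$
A policy is *efficient* if no policy gives every class at least as much welfare and some class more. It is *socially optimal* if it maximizes $\sum_iW_i$.

One policy can *simulate* another, idling whenever the simulated policy serves a customer who is not really there. In particular, any $W_i$ can be replaced by $0$ without affecting the other classes. Efficient policies therefore have finite welfare.

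### 2.2 Regimes and Equilibria

A *queue* is a finite sequence $x=(x_1,\dots,x_n)$ listing the classes of the customers present, from head to tail. The head is in service.

**Definition 2.2.** A *regime* assigns to each queue $x$ and each class a probability distribution on $\{1,\dots,|x|+1\}$. This is the position of a newcomer of that class. The other customers keep their relative order. The regime does not depend on $\theta$.

LCFS is the regime that always chooses position $1$.

Customers know $\theta$ and observe the system. After each event, those present decide simultaneously whether to stay or leave. A newcomer who leaves is balking. Strategies may be random and may depend on the history of the current busy period. An *equilibrium* is a subgame perfect equilibrium. If its busy periods have finite mean, it defines a policy whose cycle is an idle period followed by a busy period. We call the equilibrium efficient if it defines an efficient policy.

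**Definition 2.3.** A regime is *universally efficient* if it has an efficient equilibrium for every $\theta$.

## 3 Regimes without Payments

Given a strict ranking of the classes, a queue is *sorted* if every customer is ahead of all customers of lower-ranked classes.

**Theorem 3.1.** *A regime is universally efficient if and only if, for some ranking of the classes, the following hold with probability one.*

- **(P)** *A customer who arrives at a sorted queue is placed so that the queue remains sorted.*
- **(N)** *A customer who arrives at a sorted queue containing members of her class is placed ahead of at least one of them.*

*Under these conditions, for every $\theta$ there is exactly one equilibrium in which indifferent customers leave, and it is efficient.*

### 3.1 Necessity of Priority

This subsection concerns policies and makes no use of incentives.

**Lemma 3.2.** *Let $\mu_l=C_l=1$ for all $l$, and let $\Lambda<1$. An efficient policy almost surely never removes a class-$l$ customer when the number of customers present before the removal is $n<(1-\Lambda)R_l$.*

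*Proof.* Suppose it does, and retain the first such customer in the first cycle. Otherwise follow the policy through consecutive cycles, and serve her whenever it serves nobody. End the new cycle at the first end of an original cycle at which no retained customer is present.

The first ring of each further cycle completes her service with probability $1/(m+\Lambda)$, so the number of cycles used has finite mean. By Wald's identity, the other customers contribute the original welfare vector. While she is present the server works at rate $1$, so her expected additional stay is at most $n/(1-\Lambda)<R_l$. Thus $W_l$ increases, a contradiction. ∎

The next result compares two exchanges of service between classes $i$ and $j$. Each helps one class and hurts the other, but a suitable mixture is a Pareto improvement.

**Proposition 3.3.** *Fix classes $i\ne j$ and integers $N>L\ge2$. Let $\mu_l=C_l=1$ and $\lambda_l=\lambda$ for all $l$, and let*
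$$R_i=N+1,\qquad R_l=4N+4\quad(l\ne i).$$
*If $\lambda$ is small enough, every efficient non-idling policy has the following properties.*

*(a) Almost surely it removes nobody when at most $N$ customers are present.*

*(b) At least one of the following situations has probability zero of occurring in a cycle:*

- *$E_1$: class $j$ is in service, class $i$ is present, and there are at most $L$ customers;*
- *$E_2$: class $i$ is in service, more than $L$ class-$j$ customers are present, and there are at most $N$ customers.*

*Proof.* Take $\lambda$ so small that
$$\Lambda\le\tfrac12,\qquad(1-\Lambda)(N+1)>N,\qquad (N+2)(1+\Lambda)^{-(N+2)}\ge N+\tfrac32 .$$
Lemma 3.2 gives (a). It also shows that no class-$j$ customer is removed when at most $2N+1$ customers are present.

Suppose that both situations have positive probability. We construct two modifications that simulate the original policy and keep its cycle length. Whenever a modification serves class $i$ in place of class $j$, or conversely, we interchange the two service clocks in the simulation. Their rates are equal, so the law of the simulated system is unchanged. No other class is affected.

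*First exchange.* When $E_1$ first occurs, serve a class-$i$ customer, Alice, instead of the class-$j$ customer, Bruno, until the next ring. Say that the exchange *succeeds* if this ring completes her service. If it does not, nothing has changed. If it does, treat Bruno from then on as the original policy treats Alice.

Conditionally on success, let $T$ be Alice's expected remaining stay under the original policy, and let $q$ be the probability that it removes her. Class $i$ gains $T+R_iq$, and class $j$ loses
$$\beta=T+R_jq .$$
Her expected remaining time in service is $1-q$, so $T\ge1-q$ and $\beta\ge1$. By (a), she is removed only if the number of customers climbs from at most $L-1$ to $N+1$ before the system empties. The gambler's ruin bound gives $q\le\Lambda^{N-L+2}$. The joint gain of the two classes is therefore at least
$$-R_j\Lambda^{N-L+2}.\tag{3.1}$$

*Second exchange.* When $E_2$ first occurs, let $b>L$ be the number of class-$j$ customers, and now let Alice be the customer in service. Serve a class-$j$ customer instead of her until the next ring. If this ring completes the service, the exchange succeeds. Compared with the original system, the modified one then has Alice in addition and one class-$j$ customer fewer.

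Let $\zeta$ be the further time until the original system has no class-$j$ customer. Imitate the original policy, with two adjustments. Serve Alice when it serves its only class-$j$ customer, and remove Alice if it removes its last class-$j$ customer. After time $\zeta$ the systems coincide.

Condition on success, and let $q'$ be the probability that $\zeta$ ends with a removal. Class $j$ gains
$$\alpha=\mathsf E\zeta+R_jq'\in(0,\,2N+R_j],$$
where the bound holds because $\zeta$ is at most the remaining busy period. Class $i$ loses $\mathsf E\zeta+R_iq'$. The joint gain is nonnegative.

We improve this exchange as follows. If the $N+2-b$ rings after the success are all class-$j$ arrivals, remove Alice at that point, and idle whenever she would have been served. This happens with probability at least $(\lambda/(2m))^{N-L+1}$. The original system then contains $N+2$ class-$j$ customers and at most $2N+1$ customers in all. It removes no class-$j$ customer before the next arrival. Hence $\zeta$ cannot end before that arrival or $N+2$ completions, whichever comes first. The expected remainder of $\zeta$ is at least
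$$\sum_{r=1}^{N+2}(1+\Lambda)^{-r}\ge N+\tfrac32=R_i+\tfrac12 .$$
Removing Alice thus gains at least $1/2$ for class $i$ and does not affect class $j$. The joint gain, conditionally on success, is now at least
$$\tfrac12\left(\frac{\lambda}{2m}\right)^{N-L+1}.\tag{3.2}$$

*The mixture.* At the start of each cycle choose one exchange at random, so that the unconditional probabilities of a first and a second success are in the ratio $\alpha:\beta$. The welfare of class $j$ is unchanged, so class $i$ receives the whole joint gain. By (3.1), (3.2) and $\alpha/\beta\le2N+R_j$, this is at least a positive multiple of
$$\tfrac12\left(\frac{\lambda}{2m}\right)^{N-L+1}-(2N+R_j)R_j\,(m\lambda)^{N-L+2}.$$
This expression does not depend on the policy and is positive for small $\lambda$. This contradicts efficiency. ∎

A *discipline* is any rule, independent of $\theta$, that selects a customer for service whenever the system is nonempty. It may use its own random draws and the sequence of arrivals, completions and removals in the current busy period. Every regime defines a discipline.

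**Theorem 3.4.** *Suppose that, for every $\theta$ with equal service rates, some efficient policy serves according to a given discipline. Then there is a ranking of the classes such that, until the first removal of a busy period, the discipline almost surely serves the highest-ranked class present.*

*Proof.* Call a finite history *possible* if it has positive probability under the discipline when nobody is removed. This notion does not depend on $\theta$. For $i\ne j$, write $j\to i$ if some possible history ends with class $j$ in service and class $i$ present. Choose one such history for each related pair, and let $L$ bound their final queue lengths.

We claim that, if $j\to i$, then no possible history ends with class $i$ in service and more than $L$ class-$j$ customers present. Suppose one does. Let $N>L$ bound the queue lengths along it and along the history chosen for $j\to i$. Take the parameters of Proposition 3.3 and an efficient policy that follows the discipline. By part (a), both histories have positive probability. This contradicts part (b).

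Suppose that the relation has a cycle $j_1\to\dots\to j_r\to j_1$. Let $L+1$ customers of each of these classes arrive in succession. With positive probability some class $j_t$ is then in service. More than $L$ members of its predecessor in the cycle are present, which contradicts the claim.

The relation is therefore acyclic. Any ranking that puts $j$ above $i$ whenever $j\to i$ has the required property. ∎

### 3.2 The Equilibrium

Label the classes so that $1$ is ranked highest. We construct finite Markov chains $Y^k=(b_1,\dots,b_k)$, driven by the clocks of the first $k$ classes, that will describe the equilibrium numbers of customers. The chain $Y^0$ is constantly $0$.

Suppose that $Y^{k-1}$ has been defined and has generator $G$. A *polite customer* of class $k$ has state $(y,b)$, where $y$ is the state of $Y^{k-1}$ and $b$ counts the classmates ahead of her. Every class-$k$ arrival raises $b$ by one. When $y=0$, a ring of service clock $k$ lowers $b$ by one, or serves her if $b=0$. Her classmates never abandon. She may leave after any ring.

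Let $U_k(y,b)$ be her optimal payoff if she must stay until the next ring. Set $V_k=U_k^+$ and $V_k(0,-1)=R_k$. Let $\omega$ be the total rate of all clocks. Conditioning on the next ring gives
$$\begin{aligned}\omega(U_k-V_k)(y,b)={}&-C_k+GV_k(\cdot,b)(y)+\lambda_k[V_k(y,b+1)-V_k(y,b)]\\&+\mu_k\mathbf 1\{y=0\}[V_k(0,b-1)-V_k(0,b)].\end{aligned}\tag{3.3}$$
We use a standard fact from optimal stopping. When the reward is bounded and time has a constant positive cost, it is optimal to stop as soon as the value of continuing is nonpositive (Chow, Robbins and Siegmund, 1971, Chapter 4).

**Lemma 3.5.**

*(a) $U_k(y,b)$ is nonincreasing in $b$. If $b\ge1$ and $U_k(y,b)\ge0$, then $U_k(y,b-1)>U_k(y,b)$.*

*(b) $U_k(y,b)<0$ if $b+1>R_k\mu_k/C_k$.*

*(c) $V_k(y,b)\le(R_k-C_k/\mu_k)^+$ for $b\ge0$.*

*(d) As a function of $R_k$, $U_k(y,b)$ is continuous and nondecreasing, and has at most one zero.*

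*Proof.* Write $U_k(y,b)=R_kp-C_kT$, where $p$ is the service probability and $T>0$ is the expected stay under an optimal rule. Service requires $b+1$ rings of service clock $k$, so $(b+1)p\le\mu_kT$. This gives (b) and (c).

If $U_k(y,b)\ge0$, then $p>0$. A customer with one classmate fewer ahead can copy the rule. She never does worse, and she is served strictly earlier whenever the copied customer is served. This gives (a).

Finally, $U_k(y,b)$ is a supremum of affine functions of $R_k$ with slopes in $[0,1]$. At a zero the optimal slope $p$ is positive, which gives (d). ∎

Define
$$K_k(y)=\min\{b\ge0:U_k(y,b)\le0\}.$$
The chain $Y^k=(Y^{k-1},b_k)$ lives on the states with $b_k\le K_k(Y^{k-1})$. A class-$k$ arrival adds one to $b_k$. A ring of service clock $k$ subtracts one if $Y^{k-1}=0$ and $b_k>0$. After every ring, $b_k$ is truncated at the new value of $K_k(Y^{k-1})$. The state space is finite, and $0$ is accessible from every state.

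Let $\sigma^*$ be the following strategy profile. In a sorted queue with $n_k$ customers of class $k$, set recursively
$$b_k=\min\{n_k,K_k(b_1,\dots,b_{k-1})\}.$$
The first $b_k$ customers of class $k$ stay and the others leave. Under (P), if the first $k$ classes follow $\sigma^*$, their numbers evolve as $Y^k$.

**Lemma 3.6.** *Assume (P), and let the classes above $k$ follow $\sigma^*$. Consider a class-$k$ customer at a decision after which those classes have counts $y$.*

*(a) If she has $b$ classmates ahead, she can obtain at least $U_k(y,b)$ by staying, whatever the remaining customers do.*

*(b) Suppose that (N) holds for class $k$ and that her classmates always stay when they have fewer than $K_k(Y^{k-1})$ classmates ahead. If she has at least $K_k(y)$ classmates ahead, and all classmates behind her leave now, then staying gives her at most $U_k(y,K_k(y))\le0$.*

*Proof.* For (a), let her track a polite customer who starts at $(y,b)$, and leave when that customer would. This is feasible because the tracked state changes only at events. She never has more classmates ahead than the polite customer does. Her payoff is therefore at least as large on every sample path.

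For (b), by (N) she remains last in her class for as long as she stays. Suppose that a ring leaves her with $b$ classmates ahead and moves $Y^{k-1}$ to $y'$. After her classmates decide, she has $b'$ ahead, where $\min\{b,K_k(y')\}\le b'\le b$. In all cases $U_k(y',b')\le V_k(y',b)$. Hence her accumulated payoff, plus $V_k$ while she is present, is a supermartingale at ring times under any strategy. Since $V_k\ge0$, her payoff from staying is at most the value of $U_k$ after the initial decisions. Lemma 3.5(a) completes the proof. ∎

**Proposition 3.7.** *Assume (P).*

*(a) If (N) holds, then $\sigma^*$ is the unique equilibrium in which indifferent customers leave.*

*(b) If (N) holds for all classes $l<k$ and none of the functions $U_l$, $l<k$, takes the value zero, then these classes follow $\sigma^*$ in every equilibrium.*

*Proof.* Assume (N), and let all other customers follow $\sigma^*$. By Lemma 3.6, a customer's value of continuing is positive exactly when $\sigma^*$ tells her to stay. Thus $\sigma^*$ is an equilibrium.

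For uniqueness, take an equilibrium in which indifferent customers leave, and suppose that the classes above $l$ follow $\sigma^*$. By Lemma 3.6(a), at every history the first $K_l(y)$ customers of class $l$ stay. If there are others, the last of them leaves by Lemma 3.6(b). Then so does the one before her, and so on. Induction on $l$ proves (a).

In (b), the bound in Lemma 3.6(b) is negative for each $l<k$. The same induction then needs no tie-breaking. ∎

### 3.3 Welfare

Given a policy, run the chains $Y^k$ on its clocks, starting from $0$ at the beginning of the cycle. Let $n_k$ be the number of class-$k$ customers that the policy holds.

**Lemma 3.8.** *For each $k$ there is a constant $g_k$ with the following property. Consider a policy that serves class $k$ only when $Y^{k-1}=0$, and for which $Y^{k-1}(\tau)=0$. Then $W_k\le g_k$. Equality holds if and only if, almost surely throughout the cycle:*

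*(i) class $k$ is served whenever $Y^{k-1}=0$ and $n_k>0$;*

*(ii) no removal of class-$k$ customers leaves fewer than $K_k(Y^{k-1})$ of them;*

*(iii) $U_k(Y^{k-1},n_k-1)\ge0$ whenever $n_k>0$.*

*Moreover, for such a policy (ii) implies $n_k\ge b_k$ throughout the cycle, and hence $Y^k(\tau)=0$.*

*Proof.* The chain $Y^{k-1}$ has one recurrent class. So there are a function $f$ and a constant $g_k$ with
$$Gf(y)+\lambda_kV_k(y,0)=g_k .$$
Define
$$F(y,n)=f(y)+\sum_{b=0}^{n-1}V_k(y,b).$$
This function is bounded by Lemma 3.5(b). Let $s=1$ if class $k$ is in service and $s=0$ otherwise. In state $(y,n)$, the payoff rate of class $k$, plus the drift of $F$ before removals, minus $g_k$, is
$$-C_kn+GF(\cdot,n)(y)+\lambda_kV_k(y,n)+s\mu_k[R_k-V_k(0,n-1)]-g_k .$$
Summing (3.3) over $b<n$ shows that this equals
$$\omega\sum_{b=0}^{n-1}\min\{U_k(y,b),0\}-\bigl(\mathbf 1\{y=0,n>0\}-s\bigr)\mu_k[R_k-V_k(0,n-1)].$$
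By Lemma 3.5 this is nonpositive, and it vanishes exactly when (i) and (iii) hold.

A removal from $n$ to $n'<n$ lowers $F$ by $\sum_{b=n'}^{n-1}V_k(y,b)$. This amount is zero exactly when $n'\ge K_k(y)$. The cycle begins and ends in state $(0,0)$, so Dynkin's formula proves the bound and the equality conditions.

For the last claim, arrivals and service rings preserve $n_k\ge b_k$, because the policy serves class $k$ only when $Y^{k-1}=0$. By (ii), removals preserve it too. ∎

### 3.4 Proof of Theorem 3.1

*Sufficiency.* Assume (P) and (N). Under $\sigma^*$ the system evolves as $Y^m$, so its cycle has finite mean. Lemma 3.8 gives $W_k=g_k$ for all $k$.

Take any policy with $W_k\ge g_k$ for all $k$. We show by induction that $Y^{k-1}(\tau)=0$ and that classes $k,\dots,m$ are served only when $Y^{k-1}=0$. This is trivial for $k=1$. If it holds for $k$, Lemma 3.8 gives $W_k=g_k$, condition (i), $n_k\ge b_k$ and $Y^k(\tau)=0$. A class below $k$ can then be served only when $Y^{k-1}=0$ and $n_k=0$, and so only when $Y^k=0$. This completes the induction and shows that $W_k=g_k$ for all $k$.

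Thus $\sigma^*$ is efficient. With Proposition 3.7(a), this proves sufficiency and the last assertion of the theorem.

*Necessity of (P).* Let the regime be universally efficient, and take the ranking given by Theorem 3.4. In every queue reachable without abandonment, the head belongs to the highest class present. Successive completions bring each customer to the head, so all these queues are sorted. It follows that every sorted queue is reachable, by letting its members arrive. Applying this to one further arrival gives (P).

*Necessity of (N).* Assume (P), and let $k$ be the highest class for which (N) fails. Suppose that it fails at the sorted queue $x$, which has $r\ge1$ members of class $k$. We construct parameters for which no equilibrium is efficient.

Let $\mu_l=C_l=1$ and $\lambda_l=1/(2m)$ for all $l$. A customer in a queue of length $n$ who never leaves has an expected stay of at most $2n$. Likewise,
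$$U_l(y,b)\ge R_l-2(|y|+b+1).\tag{3.4}$$
Put $B=2(|x|+1)$, and choose $R_l>B$ for all $l\ne k$. By Lemma 3.5(d), the rewards for $l<k$ can be chosen successively so that $U_l$ never vanishes. These classes then follow $\sigma^*$ in every equilibrium, by Proposition 3.7(b).

Start from a queue of $B+1$ class-$k$ customers, and call the last one Alice. Consider this sequence of events:

1. there are $B+1-r$ completions;
2. the members of $x$ from other classes arrive, so that the queue is $x$;
3. a class-$k$ customer arrives and is placed behind Alice;
4. completions follow until Alice is served.

If nobody abandons, the sequence has a probability $p>0$ that does not depend on $R_k$.

By Lemma 3.5 and (3.4), there is a unique value of $R_k$ at which $U_k(0,B)=0$. This value is at least $B+1$, and at it $U_k(0,B-1)>0$. Take $R_k$ slightly smaller, so that
$$R_k>B,\qquad U_k(0,B-1)>0>U_k(0,B)>-p .$$

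Fix an equilibrium, and let a busy period begin with $B+1$ class-$k$ arrivals. By Lemma 3.6(a), customers in the first $B$ positions stay. Suppose that Alice stays too and then copies the polite customer. Nobody abandons along the sequence above, and neither does the polite customer. In step 1 this follows from $K_k(0)=B$. Afterwards it follows because there are at most $|x|+1$ customers and all rewards exceed $B$.

At the end of the sequence Alice receives $R_k$. The polite customer is then in state $(0,0)$, which is worth at most $R_k-1$. On every other path Alice does at least as well as the polite customer. Staying therefore gives her at least $U_k(0,B)+p>0$, so she stays in equilibrium.

If the equilibrium has an infinite mean busy period, it is not efficient. Otherwise Lemma 3.8 applies. Condition (iii) fails with positive probability, so $W_k<g_k$. Condition (ii) holds by Lemma 3.6(a), so $n_k\ge b_k$.

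Now simulate the equilibrium and keep its cycle length. Treat the classes below $k$ as it does, and manage the first $k$ classes according to $Y^k$. This is feasible because $Y^k=0$ whenever the equilibrium serves a class below $k$, and also at time $\tau$. By Lemma 3.8 the new policy gives class $k$ the welfare $g_k$. All other classes are unaffected, so the equilibrium is not efficient. ∎

## 4 Regimes with Payments

### 4.1 Trading

The regime now determines rights, which customers may agree to waive. After each event, those present choose a *plan* $(z,s)$. Here $z$ is the subqueue of customers who stay, and $s\in z$ is served until the next event. The empty plan sends everybody away. An *agreement* is a plan together with net receipts $t_l$ that sum to zero.

Write $z\oplus j$ for the random queue obtained when the regime places a class-$j$ newcomer in $z$, and $z-s$ for $z$ without $s$. Let $c(z)$ be the total cost rate of $z$. A customer subscript on $R$, $C$ or $\mu$ refers to her class.

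Let $\varphi_l(x)$ be the continuation payoff of customer $l$ just before bargaining in queue $x$. It depends only on $x$ and on her position in it. A plan is worth $Q_l=0$ to a customer who leaves. Its value to a customer who stays is given by
$$(\Lambda+\mu_s)Q_l(z,s)=-C_l+\sum_j\lambda_j\mathsf E\varphi_l(z\oplus j)+\mu_s\varphi_l(z-s),\tag{4.1}$$
where $\varphi_s(z-s)$ means $R_s$.

**Definition 4.1.** A *trading equilibrium* is a bounded function $\varphi$ and an agreement at each queue $x$ such that:

- **(T1)** $\varphi_l(x)=Q_l+t_l$ under that agreement;
- **(T2)** its plan maximizes $\sum_{l\in x}Q_l$;
- **(T3)** $\varphi_l(x)\ge0$, and $\varphi_l(x)\ge\min\{Q_l(z,s): l\in z,\ s\text{ is }l\text{ or is ahead of }l\}$.

Condition (T2) says that those present exhaust their gains from trade. Condition (T3) says that a customer can always leave, and can always refuse to let others pass. A trading equilibrium is socially optimal if its plans define a socially optimal policy.

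One way to bargain is by *sequential offers*. Customers take turns from head to tail. At her turn, a customer inherits a provisional agreement among those ahead of her, and the following steps occur.

1. She extends that agreement, without payment, by declaring that she leaves or stays. If she stays, she is served exactly when nobody ahead of her stays.
2. She may propose another agreement among herself and those ahead of her.
3. Those ahead vote in turn. If all accept, her proposal replaces the extended agreement.

The last provisional agreement is carried out. These rules do not involve $\theta$. A *Markov equilibrium* of the protocol consists of a bounded $\varphi$ and, for each $x$, a pure subgame perfect equilibrium of this round, with terminal payoffs $Q_l+t_l$, that yields $\varphi(x)$.

Every Markov equilibrium is a trading equilibrium. Indeed, (T3) holds because a customer can make no proposal and veto all later ones. For (T2), each voter on the last proposal can secure her payoff from the extended agreement. Sequential voting accepts any proposal that gives every voter strictly more. The last customer can therefore secure the whole remaining surplus, up to an arbitrarily small amount, and so the total must be maximal.

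**Theorem 4.2.**

*(a) Under LCFS, for every $\theta$, the sequential-offers protocol has a socially optimal Markov equilibrium.*

*(b) Under any other regime there is a $\theta$ for which no trading equilibrium is socially optimal.*

Since LCFS violates (P), no regime meets the requirements of both Theorem 3.1 and Theorem 4.2.

### 4.2 Optimality of LCFS

The following lemma is proved in Appendix A. The order of customers is irrelevant to the planner, so we write $z+j$ for $z$ with one more class-$j$ customer.

**Lemma 4.3.** *There is a bounded function $h$, depending only on the numbers of customers in each class, with $h(\varnothing)=0$ and $0\le h(x)-h(x-s)\le R_s$, such that $h(x)$ is the maximum of $A$ over the plans at $x$. Here $A=0$ for the empty plan, and*
$$(\Lambda+\mu_s)A(z,s)=-c(z)+\sum_j\lambda_j[h(z+j)-h(j)]+\mu_s[R_s+h(z-s)].\tag{4.2}$$
*A rule that chooses a plan after each event defines a socially optimal policy if and only if it almost surely chooses maximizers of $A$.*

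**Lemma 4.4.** *Consider one round of sequential offers among $n$ customers. Suppose that extending a plan as in step 1 never changes its value to the customers ahead. Let $M_k$ be the largest total value of a plan among the first $k$ customers, with $M_0=0$. Then the round has a pure subgame perfect equilibrium. In every such equilibrium, customer $k$ receives $M_k-M_{k-1}$ and the final plan has total value $M_n$.*

*Proof.* Suppose that customer $k$ inherits an agreement worth $v_l$ to each $l<k$. We claim that each $l<k$ receives $v_l$, customer $k$ receives $M_k-\sum_{l<k}v_l$, and each $l>k$ receives $M_l-M_{l-1}$.

Argue by backward induction on $k$. The first $k$ customers receive the values of the agreement they hand on. This is immediate for $k=n$ and follows from the induction hypothesis otherwise. Their total is thus at most $M_k$.

Each $l<k$ can secure $v_l$ by a veto. Customer $k$ can propose an optimal plan and give each of them $v_l+\varepsilon$, which they accept. Letting $\varepsilon\downarrow0$ determines the first $k$ payoffs. It also shows that the agreement handed on has total value $M_k$, so the induction hypothesis determines the remaining payoffs.

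For existence, let each proposer offer an optimal plan that leaves each voter at $v_l$, and let each voter accept exactly the offers worth at least $v_l$. ∎

*Proof of Theorem 4.2(a).* For the customer in position $k$, set
$$\varphi_k(x)=h(x_1,\dots,x_k)-h(x_1,\dots,x_{k-1}).\tag{4.3}$$
This is bounded and nonnegative, and it does not depend on the customers behind her. Under LCFS every newcomer goes to the head. Hence the values (4.1) satisfy the hypothesis of Lemma 4.4.

A class-$j$ newcomer receives $h(j)$ whatever queue $z$ she finds. The members of $z$ then receive $h(z+j)-h(j)$ in total. Summing (4.1) over $l\in z$ therefore gives exactly (4.2), that is,
$$\sum_{l\in z}Q_l(z,s)=A(z,s).$$
It follows that $M_k=h(x_1,\dots,x_k)$. By Lemma 4.4, the round has an equilibrium that yields (4.3) and whose plan maximizes $A$. This is a Markov equilibrium, and it is socially optimal by Lemma 4.3.

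Busy periods have finite mean, so (4.3) is each customer's actual expected payoff. Under any deviation, her accumulated payoff plus $\varphi$ is a supermartingale. Since $\varphi\ge0$, deviations over several rounds are also unprofitable. ∎

The proof shows what LCFS contributes. A newcomer's payoff is independent of the queue she finds, so those present bear all the consequences of their decisions. We do not claim that the equilibrium is unique. With finitely many arrivals, however, no equilibrium selection is needed.

**Proposition 4.5.** *Suppose that arrivals stop after a known finite number of customers, and that customers observe how many have arrived. Under LCFS with sequential offers, a pure subgame perfect equilibrium exists, and every such equilibrium maximizes the expected total payoff.*

*Proof.* Let $J_r(x)$ be the planner's optimal total payoff when $r$ arrivals remain, and put $h_r=J_r-J_r(\varnothing)$. For $r\ge1$ we have $\Lambda J_r(\varnothing)=\sum_j\lambda_jJ_{r-1}(j)$. Idling with customers present does not help, by the argument in Appendix A. Subtracting $J_r(\varnothing)$ from the optimality equation shows that $h_r(x)$ is the maximum of $A_r$ over the plans at $x$, where $A_r=0$ for the empty plan and
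$$(\Lambda+\mu_s)A_r(z,s)=-c(z)+\sum_j\lambda_j[h_{r-1}(z+j)-h_{r-1}(j)]+\mu_s[R_s+h_r(z-s)].$$
For $r=0$ the same holds with all arrival rates set to zero.

Every event lowers $2r+|x|$, so we can use induction on this quantity. Suppose that, after the next event, equilibria exist and all have payoffs (4.3), with the appropriate $h_r$ in place of $h$. As in the preceding proof, the current round satisfies Lemma 4.4 and $\sum_lQ_l=A_r$. So it has an equilibrium, its payoffs again have this form, and its plan is optimal. ∎

### 4.3 Failure of All Other Regimes

*Proof of Theorem 4.2(b).* Let $x$ be a shortest queue at which the regime differs from LCFS, and put $n=|x|\ge1$. If nobody leaves, $x$ is reached by letting its members arrive in reverse order. Define
$$\eta=\sum_j\mathsf P(\text{a class-}j\text{ newcomer at }x\text{ is not placed first})\in(0,m].$$
We set every $\lambda_j=\lambda$ and let $\lambda\downarrow0$. Service rates and costs will be fixed, and rewards will be bounded by a constant $\bar R$. All $O(\cdot)$ terms are uniform over trading equilibria.

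*Preliminary estimates.* Fix a trading equilibrium. Let $H=\sum_l\varphi_l$ and $\hat A=\sum_lQ_l$. Let $e_j(z)\ge0$ be the expected payoff of a class-$j$ newcomer at $z$. By (T1) and (T2), $H$ is the maximum of $\hat A$ over plans. Summing (4.1) gives
$$(\Lambda+\mu_s)\hat A(z,s)=-c(z)+\lambda\sum_j[\mathsf EH(z\oplus j)-e_j(z)]+\mu_s[R_s+H(z-s)].\tag{4.4}$$

For small $\lambda$ we have $0\le H(z)\le\bar R|z|$. To see this, let
$$D=\sup_z2^{-|z|}(H(z)-\bar R|z|)^+,$$
which is finite because $\varphi$ is bounded. If $\Lambda\bar R\le\min_lC_l$, then (4.4) gives
$$D\le D\max_l\frac{2\Lambda+\mu_l/2}{\Lambda+\mu_l}.$$
The factor is below one when $\Lambda<\min_l\mu_l/2$, so $D=0$.

Rewrite (4.4) as
$$\hat A(z,s)=R_s-\frac{c(z)}{\mu_s}+H(z-s)+\frac{\lambda}{\mu_s}\sum_j\bigl[\mathsf EH(z\oplus j)-e_j(z)-\hat A(z,s)\bigr].\tag{4.5}$$
The planner's $A$ and $h$ satisfy the same identity, with $h(j)$ in place of $e_j(z)$. Since $0\le e_j(z)\le\mathsf EH(z\oplus j)$, the last term is $O(\lambda)$ for $|z|\le n+1$. By induction on the length, both $H$ and $h$ are within $O(\lambda)$ of the optimal value without arrivals on all such queues.

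*Case $n\ge2$.* Give every class $\mu_l=C_l=1$ and the reward
$$R=n+\lambda\bigl(m(n-1)-\eta/2\bigr).$$
For $|z|\le n+1$, both $H(z)$ and $h(z)$ equal $\sum_{k=1}^{|z|}(n-k)^++O(\lambda)$.

By (T3), (4.1) and induction on $k$, a customer in position at most $k$ receives at least $(n-k)^+-O(\lambda)$. The payoffs add up to $H$. Hence, on queues of length at most $n+1$, position $k$ receives $(n-k)^++O(\lambda)$. It follows that
$$\sum_je_j(x)\le m(n-1)-\eta+O(\lambda),\qquad\sum_jh(j)=m(n-1)+O(\lambda).$$
Moreover, $\mathsf EH(x\oplus j)-\hat A(x,s)=O(\lambda)$, and likewise for the planner. For every $s\in x$, (4.5) now gives
$$\hat A(x,s)-H(x-s)\ge\frac{\lambda\eta}{2}+O(\lambda^2),\qquad A(x,s)-h(x-s)=-\frac{\lambda\eta}{2}+O(\lambda^2).$$
For $0<|z|<n$ it gives $\hat A(z,s)-H(z-s)=n-|z|+O(\lambda)$.

A plan at $z$ that sends $s$ away has total value at most $H(z-s)$. So, for small $\lambda$, the equilibrium keeps everybody on the way to $x$ and at $x$. No plan that keeps everybody at $x$ maximizes $A$. By Lemma 4.3 the equilibrium is not socially optimal.

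*Case $n=1$.* Let $x=(i)$. Choose mean service times $d_l=1/\mu_l$ with $d_i=(m+1)/\eta$ and $d_l=1$ for $l\ne i$. Let $C_l=2$ and $R_l=2d_l+\nu_l$, where
$$\nu_i=1+(d_im-\tfrac12)\lambda,\qquad\nu_l=1+m\lambda\quad(l\ne i).$$
Waiting through a service costs at least $2$ in expectation. So $H$ and $h$ equal $1+O(\lambda)$ on queues of length one or two, and a plan that keeps two customers is worth at most $O(\lambda)$. By (T3) the head receives at least $1-O(\lambda)$. In a queue of two, the head therefore receives $1+O(\lambda)$ and the other customer receives $O(\lambda)$.

Let $f_l\ge0$ be the sum over $j$ of the probabilities that a class-$j$ newcomer is placed ahead of a lone class-$l$ customer. Then $f_i=m-\eta$. By (4.5), the plan that keeps only a class-$l$ customer has values
$$\hat A=\nu_l-\lambda d_lf_l+O(\lambda^2),\qquad A=\nu_l-\lambda d_lm+O(\lambda^2).$$
Fix a class $a\ne i$. Up to $O(\lambda^2)$, these values are as follows.

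| Customer kept | $A$ | $\hat A$ |
|---|---|---|
| class $i$ | $1-\lambda/2$ | $1+(m+\frac12)\lambda$ |
| class $a$ | $1$ | at most $1+m\lambda$ |

For small $\lambda$ a lone customer stays, so a queue with one customer from each of classes $i$ and $a$ occurs with positive probability. There the equilibrium keeps only the class-$i$ customer, whereas the unique maximizer of $A$ keeps only the class-$a$ customer. Lemma 4.3 completes the proof. ∎

## Appendix A. The Planner's Optimality Equation

*Proof of Lemma 4.3.* We use the vanishing discount method. Let $J_\delta(x)$ be the optimal total payoff discounted at rate $\delta>0$, evaluated before removals and with idling allowed. Put $\kappa=\max_l\mu_lR_l$. Then $0\le\delta J_\delta\le\kappa$. The planner can remove a customer and can simulate an absent one. Hence
$$0\le J_\delta(x)-J_\delta(x-s)\le R_s .$$

We also need a bound that is uniform in $x$. Let $N_0=\kappa/\min_lC_l$. While more than $N_0$ of the initial customers remain, their joint expected payoff rate is negative. Afterwards they collect at most $N_0\max_lR_l$. The later arrivals obtain at most $J_\delta(\varnothing)$, because a planner who starts from the empty system can simulate the initial customers. Thus
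$$0\le J_\delta(x)-J_\delta(\varnothing)\le N_0\max_lR_l .$$

Along a sequence $\delta\downarrow0$, the differences $J_\delta-J_\delta(\varnothing)$ converge pointwise to a bounded function $h$, and $\delta J_\delta(\varnothing)$ converges to a number $g$. Represent idling by $s=\ast$, with $\mu_\ast=0$. The discounted optimality equation is
$$J_\delta(x)=\max_{z\subseteq x,\ s\in z\cup\{\ast\}}\frac{-c(z)+\sum_j\lambda_jJ_\delta(z+j)+\mu_s[R_s+J_\delta(z-s)]}{\delta+\Lambda+\mu_s}.$$
Subtract $J_\delta(\varnothing)$ and pass to the limit in this finite maximum:
$$h(x)=\max_{z,s}\frac{-c(z)-g+\sum_j\lambda_jh(z+j)+\mu_s[R_s+h(z-s)]}{\Lambda+\mu_s}.$$
At $x=\varnothing$ this gives $g=\sum_j\lambda_jh(j)$. So the fraction is $A(z,s)$, and it vanishes for the empty plan.

For $s\in z$, the number $A(z,s)$ is a convex combination of $A(z,\ast)$ and $R_s+h(z-s)$. Since $A(z,\ast)\le h(z)\le R_s+h(z-s)$, idling can be dropped from the maximum when $z$ is nonempty. This proves the optimality equation.

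Now take any policy. A removal from $x$ to $z$ lowers $h$ by $h(x)-h(z)\ge0$. While $z$ is held and $s$ is served, the total payoff rate, plus the drift of $h$ before removals, minus $g$, equals
$$(\Lambda+\mu_s)[A(z,s)-h(z)]\le0 .$$
Dynkin's formula over a cycle gives $\sum_iW_i\le g$. Equality holds exactly when both losses vanish almost surely, that is, when every choice satisfies $A(z,s)=h(x)$.

Finally, a maximizing plan has $A\ge0$. Because $h$ is bounded, this bounds the number of customers that the plan keeps. A rule that uses only maximizing plans therefore has a bounded queue and never idles with customers present. Its cycle has finite mean, and it attains $g$. ∎
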